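# A Short Proof of the Coreset Compression Theorem for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Baykal, Liebenwein, Gilitschenski, Feldman and Rus showed that sampling the edges of a ReLU network by empirical sensitivity preserves every output coordinate up to a factor $1\pm\varepsilon$ with high probability. We give a short proof of this theorem for the same algorithm, assumptions and constants. The key observation is that sampling never reverses the sign of a weight. The estimates showing that a sparsified neuron is accurate on its original input therefore also bound how much it amplifies errors in that input. Concentration is then needed only at the activations of the uncompressed network, and the passage through the layers is deterministic. The proof covers inputs of either sign without extra samples.

## 1 Introduction

Trained neural networks can often lose most of their weights with little change in their predictions. Proving this for a pruning algorithm is awkward because the errors interact: each pruned layer receives an input that earlier pruning has already distorted.

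Baykal et al. (2019a, Theorem 4) prove an entry-wise guarantee for their algorithm CoreNet by following this interaction probabilistically. They analyze each layer on its distorted input, conditioned on the success of the preceding layer. This requires transferring sensitivity estimates to the distorted activations, integrating over the earlier compressed layers, and finally removing the conditioning.

We show that these steps can be omitted. Let $w$ be a row of weights, $a$ its input, and $\hat w,\hat a$ their counterparts after compression. If $\hat a$ has entry-wise relative error at most $r$, then

$$
|\langle \hat w,\hat a\rangle-\langle w,a\rangle|\;\le\;|\langle \hat w-w,a\rangle|+r\,\langle|\hat w|,|a|\rangle .
$$

The distorted input does not appear on the right. Because signs are preserved, both terms are controlled by the same sampling estimates, added once with signs and once without.

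Our contributions are:

1. A deterministic, entry-wise propagation step that replaces the conditional layer-by-layer analysis.
2. A complete proof of the compression theorem from this step, one Chernoff bound, one application of Markov's inequality, and union bounds.
3. A treatment of signed inputs at the original sample size. The original paper sketches this case with a larger sample.

## 2 Related Work

**Coresets for Pruning.** The algorithm, the two distributional assumptions, the splitting into positive and negative parts, and the schedule of layer errors are all due to Baykal et al. (2019a). So is the estimate for a sample maximum that opens the proof of our Lemma 1. Their method builds on sensitivity sampling (Langberg and Schulman, 2010). Liebenwein et al. (2020) extend it to filter pruning and obtain their network-level guarantee from the original propagation bounds.

**Norm-wise Error Propagation.** Separating a layer's own error from its inherited error is a standard device (Dong et al., 2017; Neyshabur et al., 2018). The closest work to ours is SiPP (Baykal et al., 2019b), which analyzes sensitivity sampling on unpruned activations, uses all four sign combinations, and then propagates the errors. It does so in norm. Its conclusion is a norm-wise bound involving additional layer condition numbers, which does not give the entry-wise theorem.

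**Rounding Error Analysis.** The ratio $\langle|w|,|a|\rangle/|\langle w,a\rangle|$ is the classical condition number of an inner product (Higham, 2002). El Arar et al. (2025) use it to derive an entry-wise error recurrence for inference, of the same form as the one in our Lemma 3. Their local error parameter bounds the relative perturbation of each individual weight. That parameter is at least $1$ as soon as a weight is deleted.

What we add is the observation that sign preservation gives this entry-wise recurrence for sampled weights, using estimates at the unpruned activations alone. No result from these works is assumed in our proof.

## 3 Problem Definition

### 3.1 Fully-Connected Neural Networks

Absolute values and inequalities between vectors are entry-wise. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$, and $b\in(1\pm r)c$ means $|b-c|\le r|c|$.

A network has $L\ge2$ layers of widths $\eta^1,\dots,\eta^L$ and parameters $\theta=(W^2,\dots,W^L)$, with biases absorbed into the matrices. On input $x$ it computes

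$$
a^1=x,\qquad z^\ell=W^\ell a^{\ell-1},\qquad a^\ell=(z^\ell)_+,\qquad f_\theta(x)=z^L .
$$

The $i$-th row of $W^\ell$ is $w_i^\ell$. Hats denote the corresponding quantities for compressed parameters $\hat\theta$. Let $\eta=\sum_{\ell=2}^L\eta^\ell$, and let $\eta^*$ be the largest row length, $\max_{1\le\ell<L}\eta^\ell$. Any larger value of $\eta^*$ also works.

### 3.2 Neural Network Coreset Problem

We are given $\varepsilon,\delta\in(0,1)$ and a sample $\mathcal P$ of i.i.d. points from a distribution $\mathcal D$, large enough for Step 1 below. We seek $\hat\theta$ with a small number $\mathrm{nnz}(\hat\theta)$ of non-zero entries such that $f_{\hat\theta}(x)\in(1\pm\varepsilon)f_\theta(x)$ with probability at least $1-\delta$. Probabilities are over $\mathcal P$, the algorithm's random choices, and an independent point $x\sim\mathcal D$.

## 4 Method

We recall CoreNet. The constants $K,K'$ are those of Assumption 1 below.

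### 4.1 CoreNet

The cancellation at neuron $i$ of layer $\ell$ is measured by

$$
\Delta_i^\ell(x)=\frac{\langle|w_i^\ell|,|a^{\ell-1}(x)|\rangle}{|z_i^\ell(x)|}\;\ge\;1,
$$

where $0/0$ is read as $1$, and $c/0$ as $\infty$ for $c>0$.

> **Algorithm 1: CoreNet**
>
> 1. Choose a set $\mathcal S$ of $n=\lceil K'\log(8\eta\eta^*/\delta)\rceil$ points from $\mathcal P$, uniformly without replacement.
> 2. Set $\kappa=\sqrt{K'}+K'\log(8\eta\eta^*/\delta)$ and, for $2\le \ell\le L$,
> $$\hat\Delta^\ell=\kappa+\max_i\frac1n\sum_{x'\in\mathcal S}\Delta_i^\ell(x').$$
> 3. Set $\hat\Delta^{\ell\to}=\prod_{k=\ell}^L\hat\Delta^k$ and $\varepsilon_\ell=\varepsilon/\big(2(L-1)\hat\Delta^{\ell\to}\big)$.
> 4. Replace each row $w$ of each $W^\ell$ by $\hat w=\mathrm{Sparsify}(w_+,\ell)-\mathrm{Sparsify}(w_-,\ell)$.

### 4.2 Sparsifying Weights

We call $w_+$ and $w_-$ *half-rows*. The *edges* of a half-row $v$ are the indices $j$ with $v_j>0$. For a half-row of layer $\ell$, the relative importance of edge $j$ is

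$$
g_j(x)=\max_{u\in\{a^{\ell-1}(x)_+,\;a^{\ell-1}(x)_-\}}\frac{v_ju_j}{\langle v,u\rangle},
$$

where $0/0$ is read as $0$. For non-negative activations this is simply $v_ja_j/\langle v,a\rangle$. The second choice of $u$ implements the prescription for signed inputs in the appendix of Baykal et al. (2019a).

> **Algorithm 2: Sparsify$(v,\ell)$**
>
> 1. For each edge set $s_j=\max_{x'\in\mathcal S}g_j(x')$, and let $S_v=\sum_js_j$. If $S_v=0$, return $0$.
> 2. Set $q_j=s_j/S_v$ and $m=\lceil 8S_vK\log(8\eta/\delta)/\varepsilon_\ell^2\rceil$.
> 3. Draw $J_1,\dots,J_m$ independently from $q$.
> 4. Return $\hat v=\sum_{t=1}^m\frac{v_{J_t}}{m\,q_{J_t}}\,e_{J_t}$, where $e_j$ is the $j$-th unit vector.

The output is non-negative and supported on the edges of $v$. Since $w_+$ and $w_-$ have disjoint supports,

$$
\hat w_+=\mathrm{Sparsify}(w_+,\ell),\qquad \hat w_-=\mathrm{Sparsify}(w_-,\ell). \tag{1}
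$$

For $w=w_i^\ell$ we write $S_i^\ell=S_{w_+}+S_{w_-}$.

**Conventions.** In two places the original pseudocode and proof differ, and we follow the proof. First, our $\kappa$ is theirs with $\lambda_*=K'/2$, as in their Lemma 8. Second, their proof uses $\eta^*$ to bound every row length, although the printed definition omits the input layer. Appendix B shows that the theorem is false with that omission.

## 5 Analysis

This section states three lemmas and the theorem. All proofs are in Appendix A.

### 5.1 Preliminaries

Throughout, $p=\delta/(8\eta)\le 1/8$. The points of $\mathcal S$ together with $x$ are i.i.d. from $\mathcal D$. Since every $\hat\Delta^\ell\ge1$, every $\varepsilon_\ell<1$.

We use the multiplicative Chernoff bound (Dubhashi and Panconesi, 2009, Theorem 1.1). If $Y$ is a sum of independent random variables in $[0,b]$, with $\mathbb EY=\mu$, then for $0<\gamma<1$,

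$$
\mathbb P\big(Y\notin(1\pm\gamma)\mu\big)\le2\exp\big(-\gamma^2\mu/(3b)\big). \tag{2}
$$

For running times, real arithmetic and the generation of a uniform or binomial variate have unit cost. Appendix A.4 also treats the case where only uniform variates are available.

### 5.2 Importance Sampling Bounds for Positive Weights

The first assumption of Baykal et al. says that each edge comes within a factor $K$ of its maximal importance with constant probability.

**Assumption 1.** There are constants $K,K'>0$ such that every edge $j$ of every half-row satisfies $\mathbb P(g_j(x)\le M_j/K)\le e^{-1/K'}$, where $M_j$ is the essential supremum of $g_j(x)$.

**Lemma 1 (Sampling at the Original Activations).** *Let $v$ be a half-row of layer $\ell$. Under Assumption 1, with probability at least $1-2p$,*

$$
\langle\hat v,u\rangle\in(1\pm\varepsilon_\ell)\langle v,u\rangle\qquad\text{for both }u=a^{\ell-1}(x)_+\text{ and }u=a^{\ell-1}(x)_- .
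$$

### 5.3 Bounds for Weights of Both Signs

Their second assumption controls cancellation.

**Assumption 2.** There is a constant $0<\lambda<K'/2$ such that every $\Delta=\Delta_i^\ell(x)$ has finite mean and satisfies $\mathbb E\,e^{s(\Delta-\mathbb E\Delta)}\le e^{s^2\lambda^2}$ for $|s|\le1/\lambda$.

**Lemma 2 (Cancellation).** *Under Assumption 2, every neuron satisfies $\mathbb P\big(\Delta_i^\ell(x)>\hat\Delta^\ell\big)\le p$.*

Neither lemma involves a compressed activation. These enter only through the next statement, which is deterministic.

**Lemma 3 (Propagation).** *Let $w,\hat w,a,\hat a$ be vectors of equal length and let $\gamma,r\in[0,1]$. Suppose that $\hat a\in(1\pm r)a$ and*

$$
\langle\hat w_\sigma,a_\tau\rangle\in(1\pm\gamma)\langle w_\sigma,a_\tau\rangle\qquad\text{for all }\sigma,\tau\in\{+,-\}. \tag{3}
$$

*Then $|\langle\hat w,\hat a\rangle-\langle w,a\rangle|\le(r+2\gamma)\,\langle|w|,|a|\rangle$.*

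Applying Lemma 3 layer by layer gives the theorem of Baykal et al.

**Theorem 4 (Network Compression).** *Under Assumptions 1 and 2, for all $\varepsilon,\delta\in(0,1)$, Algorithm 1 can be run in time $O(\eta\,\eta^*\log(\eta\,\eta^*/\delta))$. Its output satisfies*

$$
\mathrm{nnz}(\hat\theta)\le\sum_{\ell=2}^L\sum_{i=1}^{\eta^\ell}\left(\left\lceil\frac{32\,(L-1)^2\,(\hat\Delta^{\ell\to})^2\,S_i^\ell\,K\log(8\eta/\delta)}{\varepsilon^2}\right\rceil+1\right)
$$

*and*

$$
\mathbb P_{\hat\theta,\,x\sim\mathcal D}\big(f_{\hat\theta}(x)\in(1\pm\varepsilon)f_\theta(x)\big)\ge1-\delta .
$$

## 6 Discussion

**Comparison.** The original proof passes through six lemmas and a corollary. The table uses its numbering.

| Task | Baykal et al. (2019a) | This proof |
|---|---|---|
| Sensitivities at the original activations | Lemma 6 | Same estimate |
| Transfer to compressed activations | Lemma 7 | Not needed |
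| Sampling error | Lemma 1: variance bound, Bernstein's inequality, integration over earlier layers | Range bound and (2) |
| Cancellation | Lemma 8: two subexponential tail bounds | One exponential moment |
| One neuron | Lemma 2: conditional estimate, with cases by sign | Triangle inequality |
| Whole network | Corollary 9 and Lemma 3: chain of conditional probabilities | One union bound |

A technical difficulty also disappears. The success of the earlier layers depends on $x$, so conditioning on it can change the law of $x$, whereas the assumptions concern the unconditioned law. We never condition on that event.

**Other Activations.** The proof uses only one property of the activation $\phi$, namely that $\phi(tz)\in(1\pm r)\phi(z)$ whenever $|t-1|\le r<1$. Theorem 4 therefore holds unchanged for leaky ReLU, which is positively homogeneous. It also holds for $\tanh$, since $\tanh(tz)/\tanh(z)$ lies between $1$ and $t$ for $t>0$ and $z\ne0$.

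## 7 Conclusion

The entry-wise guarantee for CoreNet needs no probabilistic analysis of the compressed activations. Once the positive and negative parts of a sampled row are accurate at the original input, the row is accurate at every input within a small relative error of it. In particular, it is accurate at the input that the earlier compressed layers produce.

## A Proofs of the Results in Section 5

### A.1 Proof of Lemma 1

The event $s_j<M_j/K$ requires $g_j<M_j/K$ at all $n$ points of $\mathcal S$, so it has probability at most $e^{-n/K'}\le p/\eta^*$. Also $g_j(x)\le M_j$ almost surely, and $v$ has at most $\eta^*$ edges. Hence, with probability at least $1-p$,

$$
g_j(x)\le Ks_j\qquad\text{for every edge }j\text{ of }v. \tag{4}
$$

Fix $\mathcal S$ and $x$ satisfying (4), so that only the draws $J_t$ remain random. Let $u$ be either vector in the statement and put $y=\langle v,u\rangle$. If $y=0$, then $u$ vanishes on the edges of $v$, and $\langle\hat v,u\rangle=0$.

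If $y>0$, then (4) gives $v_ju_j\le Ks_jy$. Thus $S_v>0$, and edges with $q_j=0$ contribute nothing to $y$. Consequently

$$
\langle\hat v,u\rangle=\sum_{t=1}^m\frac{v_{J_t}u_{J_t}}{m\,q_{J_t}}
$$

has mean $y$, and its terms are independent and lie in $[0,KS_vy/m]$. By (2), it falls outside $(1\pm\varepsilon_\ell)y$ with probability at most

$$
2\exp\big(-\varepsilon_\ell^2m/(3KS_v)\big)\le2p^{8/3}.
$$

There are two choices of $u$, so the total failure probability is at most $p+4p^{8/3}\le2p$. ∎

### A.2 Proof of Lemma 2

Let $D=\Delta_i^\ell(x)-\frac1n\sum_{x'\in\mathcal S}\Delta_i^\ell(x')$. Subtracting the common mean from all $n+1$ variables leaves $D$ unchanged. Independence and Assumption 2, with $s=1/\lambda$ and $s=-1/(n\lambda)$, give

$$
\mathbb E\,e^{D/\lambda}\le e\cdot\big(e^{1/n^2}\big)^n\le e^2 .
$$

The event $\Delta_i^\ell(x)>\hat\Delta^\ell$ implies $D>\kappa\ge2\lambda\log(1/p)$. By Markov's inequality its probability is at most $e^2p^2$, and this is at most $p$ because $e^2<8$. ∎

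### A.3 Proof of Lemma 3

Put $T=\langle|w|,|a|\rangle=\sum_{\sigma,\tau}\langle w_\sigma,a_\tau\rangle$. Adding the four estimates (3), first with signs $\sigma\tau$ and then without signs, gives

$$
|\langle\hat w-w,a\rangle|\le\gamma T,\qquad\langle|\hat w|,|a|\rangle\le(1+\gamma)T .
$$

Since $r\le1$,

$$
|\langle\hat w,\hat a\rangle-\langle w,a\rangle|\le|\langle\hat w-w,a\rangle|+\langle|\hat w|,|\hat a-a|\rangle\le\gamma T+r(1+\gamma)T\le(r+2\gamma)T .\qquad∎
$$

### A.4 Proof of Theorem 4

**Accuracy.** Apply Lemma 1 to all $2\eta$ half-rows and Lemma 2 to all $\eta$ neurons. The total failure probability is at most $5\eta p<\delta$. Fix an outcome in which nothing fails. By (1), every row $w=w_i^\ell$ then satisfies (3) with $a=a^{\ell-1}(x)$ and $\gamma=\varepsilon_\ell$. It also satisfies $\langle|w|,|a|\rangle\le\hat\Delta^\ell|z_i^\ell|$.

Put $\varepsilon_{L+1}=\varepsilon/(2(L-1))$, so that $\varepsilon_{\ell+1}=\hat\Delta^\ell\varepsilon_\ell$ for $2\le\ell\le L$. Let $r_\ell=2(\ell-1)\varepsilon_{\ell+1}$. Then $0=r_1\le\dots\le r_L=\varepsilon<1$.

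We show by induction that $\hat a^\ell\in(1\pm r_\ell)a^\ell$. For $\ell=1$ both vectors equal $x$. If the claim holds for $\ell-1$, Lemma 3 gives

$$
|\hat z_i^\ell-z_i^\ell|\le(r_{\ell-1}+2\varepsilon_\ell)\,\hat\Delta^\ell|z_i^\ell|=2(\ell-1)\varepsilon_\ell\hat\Delta^\ell|z_i^\ell|=r_\ell|z_i^\ell| . \tag{5}
$$

So $\hat z_i^\ell=t\,z_i^\ell$ for some $t$ with $|t-1|\le r_\ell$. As $t>0$, also $\hat a_i^\ell=t\,a_i^\ell$, which completes the induction. At $\ell=L$, inequality (5) says that $f_{\hat\theta}(x)\in(1\pm\varepsilon)f_\theta(x)$.

**Size.** A row has at most as many non-zero entries as there are draws for its two half-rows. Add the two values of $m$, use $\lceil b\rceil+\lceil c\rceil\le\lceil b+c\rceil+1$, and substitute the definition of $\varepsilon_\ell$.

**Time.** There are at most $\eta\eta^*$ weights. The activations, cancellation ratios and sensitivities on $\mathcal S$ therefore cost $O(n\eta\eta^*)$, which is the stated bound. The output of Sparsify depends only on the number $N_j$ of times each edge is drawn. For the edges with $q_j>0$, these multinomial counts can be generated in order as

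$$
N_j\sim\mathrm{Bin}\Big(m-\sum_{k<j}N_k,\;\;q_j\Big/\sum_{k\ge j}q_k\Big).
$$

This costs $O(\eta\eta^*)$ in total, however large $m$ is. ∎

**Remark on the Cost Model.** A binomial variate can be generated from uniform variates in expected time bounded independently of its parameters (Devroye, 1986, Section X.4). With only uniform variates, the time bound thus holds in expectation. For a worst-case bound in that model, return $v$ itself whenever $m\ge\mathrm{nnz}(v)$, which preserves Lemma 1 and the size bound. Otherwise make the $m<\eta^*$ draws by binary search, in time $O(\eta^*\log\eta^*)$ per half-row.

## B Why $\eta^*$ Must Count the Input Layer

This example justifies the convention in Section 4.2 and is not used in the proof.

Take $2k$ inputs, one hidden neuron and one output neuron, with all weights equal to $1$. Group the inputs into $k$ pairs, and let each pair independently equal $(1,0)$ or $(0,1)$ with equal probability. Then $f_\theta(x)=k$ and every $\Delta_i^\ell(x)=1$. Each input edge has importance uniform on $\{0,1/k\}$, and the output edge has importance $1$. Both assumptions hold with $K=K'=2$ and $\lambda=1/2$.

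If the input layer is not counted, then $\eta^*=1$ and $n$ does not depend on $k$. A coordinate that vanishes on all of $\mathcal S$ is never sampled. With probability $1-(1-2^{-n})^k$, the point $x$ has a $1$ in such a coordinate.

Fix such $\mathcal S$ and $x$, and let $\varepsilon\to0$, so that $m\to\infty$. By the law of large numbers, $f_{\hat\theta}(x)$ converges in probability to the number of ones of $x$ in the other coordinates, which is at most $k-1$. Hence

$$
\limsup_{\varepsilon\to0}\;\mathbb P\big(f_{\hat\theta}(x)\in(1\pm\varepsilon)f_\theta(x)\big)\le(1-2^{-n})^k ,
$$

which is smaller than $1-\delta$ for large $k$.
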